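\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\oy}{\overline{y}}
\newcommand{\ou}{\overline{u}}
\newcommand{\oq}{\overline{q}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Failure of the turnpike property]{FAILURE OF THE TURNPIKE PROPERTY FOR TWO-DIMENSIONAL NAVIER-STOKES EQUATIONS AT ARBITRARILY SMALL REYNOLDS NUMBER}
\author{Claude}
\date{Autonomous unpublished manuscript}

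\begin{abstract}
We study velocity tracking for the Navier-Stokes equations in a bounded, simply connected, planar $C^2$ domain, with no-slip conditions and an unconstrained control acting on the whole domain. For every such domain, every viscosity, every control weight and every $\alpha\in(0,1)$, we construct an open set of stationary targets for which the stationary optimal state is unique, nondegenerate, globally stable and as small as we wish in $C^{0,\alpha}$. Nevertheless, time-periodic controls are cheaper, and the turnpike property fails for all initial data, even for local minimizers. The range of $\alpha$ is sharp: if the stationary optimal state is small in the Lipschitz norm, then, whatever the target, nearby data admit local minimizers with the exponential turnpike property.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the relation between the evolutionary and the stationary velocity tracking problems for the two-dimensional incompressible Navier-Stokes equations. The \emph{turnpike property} says that, over a long time horizon, the optimal state and control stay close to the stationary optimal ones most of the time. Our question is whether this must happen when the stationary optimal flow is very slow, so slow that it attracts every solution driven by the same force.

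Zamorano \cite[Theorem 4.1]{Z} proved a local exponential turnpike theorem for the optimality system under two hypotheses on the stationary optimal state $\oy$. The first is the energy stability condition $\cM(\oy)<\mu$, where $\mu$ is the viscosity and $\cM$ is defined in \eqref{M}. The second is that the tracking error $\|\oy-x^d\|_V$ is small, where $x^d$ is the target. The second hypothesis excludes targets that the fluid does not nearly reach. We determine, in the scale of H\"older spaces, which smallness of $\oy$ can take its place. As in \cite{Z}, the domain is bounded, simply connected and of class $C^2$, and the boundary condition is no-slip. The control is unconstrained and acts on the whole domain.

Our main result, Theorem \ref{main}, is negative. Fix any domain, viscosity and control weight, and any $\alpha\in(0,1)$ and $\kappa>0$. Then there is an open set of targets for which the stationary problem has a unique, nondegenerate global minimizer, with $\|\oy\|_{C^{0,\alpha}}+\cM(\oy)\le\kappa\mu$, and yet arbitrarily small periodic oscillations around $\oy$ lower the mean cost. For all initial data and all long horizons, optimal pairs spend a fixed fraction of the time away from \emph{every} steady pair. No locally optimal pair can stay near the stationary optimum for long. In particular, no viscosity is large enough to give the turnpike property for all targets, and neither is it enough that the Reynolds number $\|\oy\|_{L^\infty}\operatorname{diam}(\Om)/\mu$ be small.

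Theorem \ref{pos} shows that $\alpha=1$ is the threshold. If $\oy$ is small in $L^4(\Om)$ and its vorticity is small in $L^2(\pa\Om)$, in particular if $\oy$ is small in the Lipschitz norm, then a local exponential turnpike property holds with no condition on the tracking error. For slow flows, therefore, the obstruction lies in the shear stress at the wall.

Exponential turnpike estimates were obtained by Porretta and Zuazua \cite{PZ1} for linear problems and by Tr\'elat and Zuazua \cite{TZ1} for nonlinear problems in finite dimension. For semilinear parabolic equations, the exponential estimates of \cite{PZ2,TZZ,P1} require a small target or a small stationary adjoint state. The recent theorem of Tr\'elat, Zeng and Zhang \cite{TZeZ} for the Burgers equation allows all initial data, but again needs a small target. Long-time limits of shape design problems for fluids are studied in \cite{S,HKS}, and \cite{TZ2} is a survey.

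For large targets, Pighin \cite{P2} showed that semilinear elliptic problems can have several minimizers, and the resulting competition between turnpikes is discussed in \cite{TZ2} and \cite[Remark 1.5]{TZeZ}. Here the stationary minimizer is unique and there is no steady turnpike at all. The principle that a steady optimum can be improved when the second variation is negative at a nonzero frequency is classical: it is the $\pi$-test of Bittanti, Fronza and Guardabassi \cite{BFG}. The difficulty is to produce this situation at an almost motionless flow, and to prove at the same time that this flow is better than all other steady flows, however large.

The flow $\oy$ is built from three pieces. A thin boundary layer creates a large harmonic pressure, which rewards Reynolds stress throughout the domain. A weak uniform current along a thin rectangle makes this reward cheaper to collect for travelling disturbances than for steady ones. Finally, a lattice of tiny vortices penalizes disturbances outside the rectangle. Large steady competitors are excluded by an interior estimate for steady transport-diffusion equations.

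The paper is organized as follows. Section 2 contains the notation and two lemmas on the vorticity. In Section 3 we state the control problems and expand their costs. Section 4 proves the positive result, and Section 5 constructs the counterexample.

\section{Mathematical Setting}

Let $\Om\subset\R^2$ be a bounded, simply connected domain of class $C^2$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and scalar product. Let $\cV$ be the space of smooth, compactly supported, divergence-free fields, and let $H$ and $V$ be its closures in $L^2$ and $H^1$. Let $P$ be the Leray projector and $A=-P\Delta$, with $D(A)=H^2\cap V$. We set
\[
b(u,v,w)=\int_\Om (u\cdot\nabla)v\cdot w\,dx,\qquad B(y)=P[(y\cdot\nabla)y],
\]
so that $B'(y)v=P[(y\cdot\nabla)v+(v\cdot\nabla)y]$, and
\begin{equation}\label{M}
\cM(y)=\sup_{v\in V\setminus\{0\}}\frac{|b(v,v,y)|}{\|\nabla v\|^2}\le C\|y\|_{L^4}.
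\end{equation}

We use the following facts from \cite{T}: $b(u,v,w)=-b(u,w,v)$ for $u\in V$ and $v,w\in H^1$; $\|Av\|$ is equivalent to the $H^2$ norm on $D(A)$; and $P$ is bounded on $H^1$. With the Sobolev inequalities they give, for $v,Y,Z\in D(A)$,
\begin{gather}
\|(v\cdot\nabla)v\|\le C\|\nabla v\|^{3/2}\|Av\|^{1/2},\label{B0}\\
\|(v\cdot\nabla)v\|_{H^1}+\|B(v)\|_{H^1}\le C\|Av\|^2,\label{B1}\\
|b(v,v,B'(Y)Z)|\le C\|Y\|_{L^4}\|Z\|_{L^4}\|Av\|^2.\label{B2}
\end{gather}
For \eqref{B2}, write $b(v,v,B'(Y)Z)=-b(Y,B(v),Z)-b(Z,B(v),Y)$.

Put $\nabla^\perp=(-\pa_2,\pa_1)$, $\curl v=\pa_1v_2-\pa_2v_1$ and $Y\wedge Z=Y_1Z_2-Y_2Z_1$. Since $\Om$ is simply connected, $H=\nabla^\perp H^1_0(\Om)$. For $v,Y,Z\in D(A)$ and $\phi\in H_0^1(\Om)$ we have $\Delta v=\nabla^\perp\curl v$ and
\begin{gather}
(Y\cdot\nabla)Z-(Z\cdot\nabla)Y=\nabla^\perp(Y\wedge Z)\in H,\label{comm}\\
b(v,v,\nabla^\perp\phi)=-\int_\Om\phi\,v\cdot\nabla\curl v\,dx.\label{curl}
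\end{gather}

\subsection{Nonstationary and stationary Navier-Stokes problems}

Let $F(y)=\mu Ay+B(y)$. For $y_0\in V$ and $u\in L^2(0,T;H)$, the problem
\begin{equation}\label{NS}
y_t+F(y)=u,\qquad y(0)=y_0,
\end{equation}
has a unique solution in $H^1(0,T;H)\cap L^2(0,T;D(A))$, see \cite[Chapter III]{T}. Conversely, every element of this space solves \eqref{NS} for some $u$ and $y_0$. A \emph{steady pair} is a pair $(y,F(y))$ with $y\in D(A)$.

\emph{From now on $\mu=1$, except in the statements of Theorems \ref{pos} and \ref{main}.} Remark \ref{scale} justifies this.

Let $Y\in D(A)$ satisfy $\cM(Y)\le1/2$. Multiplying $F(Y+v)-F(Y)$ by $v$, we find
\begin{equation}\label{energy}
\|\nabla v\|\le C_\Om\|F(Y+v)-F(Y)\|,\qquad v\in D(A).
\end{equation}
In the same way, the Oseen operator $F'(Y)=A+B'(Y)$ and its formal adjoint $F'(Y)^*$ are injective. Being compact perturbations of $A$, both are isomorphisms from $D(A)$ onto $H$.

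\subsection{Stokes pressure}

For $y\in D(A)$ let
\[
Sy=Ay+\Delta y=(I-P)\Delta y.
\]
This is the gradient of the Stokes pressure, in the terminology of \cite{LLP}. It vanishes if $y$ has compact support, because then $\Delta y\in H$. The next lemma is the enstrophy identity in the presence of a wall.

\begin{lem}\label{enst}
For $Y,v\in D(A)$ we have $(Av,B(v))=b(v,v,Sv)$ and
\[
(Av,B'(Y)v)+b(v,v,AY)=2b(Y,v,Sv)+b(v,v,SY).
\]
\end{lem}

\begin{proof}
Let $\omega=\curl v$. Then $(v\cdot\nabla)v=\omega\,(-v_2,v_1)+\frac12\nabla|v|^2$ and $|v|^2\in H^1_0(\Om)$. Hence $b(v,v,\Delta v)=\int\omega\,v\cdot\nabla\omega=0$, which is the first identity. Apply it to $Y+\sigma v$ and compare the coefficients of $\sigma^2$. The second identity follows, since $b(v,Y,Sv)=b(Y,v,Sv)$ by \eqref{comm}.
\end{proof}

\subsection{A transport-diffusion equation}

The following lemma limits the effect, in the interior, of vorticity created at the wall. What matters is that the last exponent is less than $1$. The use of a convex function of linear growth in Step 3 follows Constantin's estimate for the three-dimensional vorticity \cite{C}.

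\begin{lem}\label{scalar}
Let $s\ge1$, let $y\in D(A)$ satisfy $\|\nabla y\|\le s$, and let $\theta\in H^1(\Om)$ solve $\Delta\theta=y\cdot\nabla\theta$ in $\Om$, with no boundary condition. For every compact $K\subset\Om$ there is $C=C(K,\Om)$ such that
\[
\|\nabla\theta\|_{L^1(K)}\le Cs^{2/5}\|\theta\|,\qquad
\|\nabla^2\theta\|_{L^1(K)}\le Cs^{99/100}\|\theta\|.
\]
\end{lem}

\begin{proof}
We may assume $\|\theta\|=1$. By interior regularity, $\theta\in H^3_{\rm loc}$. Fix $\chi\in C_c^\infty(\Om;[0,1])$ with $\chi=1$ on $K$.

\emph{Step 1.} Let $X=\|\nabla(\chi\theta)\|$. Testing with $\chi^2\theta$ and using the Gagliardo-Nirenberg inequality,
\[
X^2=\int\theta^2\big(|\nabla\chi|^2+\chi\,y\cdot\nabla\chi\big)
\le C+C\|y\|_{L^{11}}\|\chi\theta\|_{L^{22/9}}\le C+CsX^{2/11}.
\]
Thus $\|\nabla\theta\|_{L^2(K)}\le Cs^{11/20}$.

\emph{Step 2.} Write $y=s\nabla^\perp\psi$ with $\psi\in H_0^2(\Om)$ and $\|\psi\|_{H^2}\le C$. Take $f\in C_c^\infty((-1,1);[0,1])$ equal to $1$ near $0$, and put
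\[
\xi=1-(1-\chi)f(\psi/\sigma),\qquad \sigma=s^{-2/5}.
\]
Then $\xi\ge0$ and $\xi=1$ on $K$. Also $\xi$ has compact support, because $\psi$ is continuous and vanishes on $\pa\Om$. We have $\|\Delta\xi\|\le C\sigma^{-2}$ and $y\cdot\nabla\xi=f(\psi/\sigma)\,y\cdot\nabla\chi$. If $\psi_\sigma$ is the truncation of $\psi$ at the levels $\pm\sigma$, then
\[
\int_{\{|\psi|<\sigma\}}|\nabla\psi|^2=-\int\psi_\sigma\Delta\psi\le C\sigma,
\]
so $\|y\cdot\nabla\xi\|\le Cs\sigma^{1/2}$. Let $\Phi'=\arctan$ and $\Phi(0)=0$. Testing with $\xi\Phi'(\theta)$ gives
\[
\int\xi\frac{|\nabla\theta|^2}{1+\theta^2}=\int\Phi(\theta)(\Delta\xi+y\cdot\nabla\xi)
\le C(\sigma^{-2}+s\sigma^{1/2})\le Cs^{4/5}.
\]
The Cauchy-Schwarz inequality yields the first estimate.

\emph{Step 3.} Let $g=\nabla\theta$, $r=(1+|g|^2)^{1/2}$, $\nu=1/35$ and $\Psi(g)=r-r^{1-\nu}$. Direct differentiation shows that
\[
0\le\Psi\le r,\qquad |D\Psi|\le1,\qquad D^2\Psi\ge\nu(1-\nu)r^{-1-\nu}I.
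\]
Multiply $\Delta g_i-y\cdot\nabla g_i=\pa_iy\cdot g$ by $\chi D_i\Psi(g)$, sum and integrate. With $K'=\operatorname{supp}\chi$, Step 1 applied to $K'$ gives
\[
\int\chi\frac{|\nabla g|^2}{r^{1+\nu}}\le C\int_{K'}(1+|y|+|\nabla y|)\,r\le Cs^{31/20}.
\]
By Steps 1 and 2 and H\"older's inequality,
\[
\int_Kr^{1+\nu}\le\Big(\int_Kr\Big)^{1-\nu}\Big(\int_Kr^2\Big)^{\nu}\le Cs^{21/50}.
\]
Therefore $\|\nabla g\|_{L^1(K)}^2\le Cs^{31/20+21/50}=Cs^{197/100}$.
\end{proof}

\section{Optimal control problems and expansion of the cost}

\subsection{Evolutionary and stationary problems}

Given $x^d\in(L^2(\Om))^2$ and $k>0$, let
\[
\ell(y,u)=\frac12\|y-x^d\|^2+\frac k2\|u\|^2,\qquad \beta=\frac1k.
\]
For $y_0\in V$ and $q_0\in H$, the evolutionary problem is to minimize
\[
J^T(u)=\int_0^T\ell(y(t),u(t))\,dt+(q_0,y(T)),\qquad u\in L^2(0,T;H),
\]
where $y$ solves \eqref{NS}. Local minimizers are understood in the norm of $L^2(0,T;H)$. The stationary problem is to minimize $\ell$ over all steady pairs, that is, to minimize
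\[
J(y)=\ell(y,F(y)),\qquad y\in D(A).
\]
Both minima are attained, see \cite[Section 3]{Z}.

\begin{rem}\label{scale}
The substitution $y(t)=\mu\tilde y(\mu t)$, $u(t)=\mu^2\tilde u(\mu t)$, $x^d=\mu\tilde x^d$ turns both problems into those with viscosity $1$, weight $k\mu^2$ and horizon $\mu T$. Since $k$ is arbitrary, it is enough to treat $\mu=1$.
\end{rem}

\subsection{First-order conditions}

A local minimizer of $J^T$ satisfies $u=-q/k$, where
\begin{equation}\label{adj}
-q_t+F'(y)^*q=P(y-x^d),\qquad q(T)=q_0,
\end{equation}
see \cite{AT}. A field $\oy\in D(A)$, with $\ou=F(\oy)$, is a critical point of $J$ if and only if
\begin{equation}\label{crit}
(\oy-x^d,v)+k(\ou,F'(\oy)v)=0,\qquad v\in D(A).
\end{equation}
When $\cM(\oy)\le1/2$, this says that $\oq=-k\ou$ belongs to $D(A)$ and solves $F'(\oy)^*\oq=P(\oy-x^d)$.

Assume \eqref{crit}, and let $(y,u)=(\oy+v,\ou+w)$ solve \eqref{NS}. Then $w=v_t+F'(\oy)v+B(v)$, and expanding the squares gives the exact identity
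\begin{equation}\label{cost}
\ell(y,u)-J(\oy)=\frac k2\Big(\beta\|v\|^2+\|w\|^2+2b(v,v,\ou)\Big)-\frac d{dt}(\oq,v).
\end{equation}

\subsection{Second-order terms}

For $Y\in D(A)$ we define, on stationary and on time-dependent fields respectively,
\begin{align*}
\cE_Y(v)&=\beta\|v\|^2+\|F(Y+v)-F(Y)\|^2+2b(v,v,F(Y)),\\
\cH_Y(v)&=\int_0^T\Big(\beta\|v\|^2+\|v_t+F'(Y)v\|^2+2b(v,v,F(Y))\Big)dt.
\end{align*}
Neither depends on the target. By \eqref{cost}, at a critical point $\oy$,
\begin{equation}\label{JE}
J(\oy+v)-J(\oy)=\frac k2\,\cE_{\oy}(v).
\end{equation}
Expanding the squares and using Lemma \ref{enst}, we obtain
\begin{equation}\label{E}
\begin{split}
\cE_Y(v)={}&\beta\|v\|^2+\|Av\|^2+\|B'(Y)v+B(v)\|^2\\
&+2b(v,v,Sv)+4b(Y,v,Sv)+2b(v,v,SY+B(Y)).
\end{split}
\end{equation}
Likewise, if $v\in H^1(0,T;H)\cap L^2(0,T;D(A))$ and $v(0)=0$,
\begin{equation}\label{H}
\begin{split}
\cH_Y(v)=\|\nabla v(T)\|^2+\int_0^T\Big(&\beta\|v\|^2+\|Av\|^2+\|v_t+B'(Y)v\|^2\\
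&+4b(Y,v,Sv)+2b(v,v,SY+B(Y))\Big)dt.
\end{split}
\end{equation}

\section{Turnpike property for slow flows with small wall vorticity}

When $Y$ is small in $L^4$, the only term of \eqref{H} that can destroy positivity is $b(v,v,SY)$. This term is a boundary integral.

\begin{lem}\label{coer}
There is $c_*=c_*(\Om)>0$ with the following property. If $Y\in D(A)$ and $\|Y\|_{L^4}+\|\curl Y\|_{L^2(\pa\Om)}\le c_*$, then $\cM(Y)\le1/2$ and, for all $T>0$ and all $v$ as in \eqref{H},
\[
\cH_Y(v)\ge\frac13\int_0^T\|v_t+F'(Y)v\|^2dt.
\]
\end{lem}

\begin{proof}
The first claim follows from \eqref{M}. The field $f=(I-P)(v\cdot\nabla)v$ is in $H^1$ and has zero curl. If $\mathbf t$ is the unit tangent, \eqref{B1} and the trace theorem give
\[
|b(v,v,SY)|=|(f,\nabla^\perp\curl Y)|=\Big|\int_{\pa\Om}(\curl Y)\,f\cdot\mathbf t\Big|\le Cc_*\|Av\|^2.
\]
Also $|b(Y,v,Sv)|\le\|Y\|_{L^4}\|\nabla v\|_{L^4}\|Sv\|\le Cc_*\|Av\|^2$, and $|b(v,v,B(Y))|\le Cc_*^2\|Av\|^2$ by \eqref{B2}. Put $w=v_t+F'(Y)v$. For small $c_*$, the integrand in \eqref{H} is at least $\frac12\|Av\|^2+\|w-Av\|^2\ge\frac13\|w\|^2$.
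\end{proof}

We pass from coercivity to decay with exponential weights, a device used by Gr\"une, Schaller and Schiela \cite{GSS}.

\begin{thm}\label{pos}
Let $\mu,k>0$ and $x^d\in(L^2(\Om))^2$. Let $(\oy,\ou)$ be a stationary optimal pair such that
\begin{equation}\label{small}
\|\oy\|_{L^4(\Om)}+\|\curl\oy\|_{L^2(\pa\Om)}\le c_*(\Om)\mu,
\end{equation}
and let $\oq=-k\ou$. Then there are $\epsilon,C,\gamma>0$ with the following property. For all $T>0$, $y_0\in V$ and $q_0\in H$ with $\delta:=\|y_0-\oy\|+\|q_0-\oq\|\le\epsilon$, the functional $J^T$ has a strict local minimizer $u^T$ satisfying
\begin{equation}\label{TP}
\|y^T(t)-\oy\|+\|u^T(t)-\ou\|\le C\delta\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big),\qquad 0\le t\le T.
\end{equation}
Condition \eqref{small} holds if $\|\nabla\oy\|_{L^\infty}\le c(\Om)\mu$, for a suitable $c(\Om)>0$.
\end{thm}

\begin{proof}
The last assertion is clear. Below, no constant depends on $T$. Let $\cY=L^\infty(0,T;H)\cap L^2(0,T;V)$, and let $\|f\|_*$ be the supremum of $\int_0^T\langle f,\phi\rangle\,dt$ over $\|\phi\|_\cY\le1$. Ladyzhenskaya's inequality gives
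\begin{equation}\label{tri}
\int_0^T|b(\phi_1,\phi_2,\phi_3)|\,dt\le C\|\phi_1\|_\cY\|\phi_2\|_{L^2(V)}\|\phi_3\|_\cY .
\end{equation}
Since $\ou\in D(A)\subset L^\infty$, the form $\int_0^Tb(\phi_1,\phi_2,\ou)\,dt$ is also bounded on $\cY\times\cY$.

\emph{Step 1: a local minimizer.} Put $v=y-\oy$ and $w=u-\ou$. By \eqref{cost}, $J^T$ differs by a constant from
\[
\Phi(w)=\frac k2\int_0^T\big(\beta\|v\|^2+\|w\|^2+2b(v,v,\ou)\big)dt+(q_0-\oq,v(T)).
\]
Since $\cM(\oy)\le1/2$, solutions of $v_t+F'(\oy)v=f$ obey the energy estimate $\|v\|_\cY\le C(\|v(0)\|+\|f\|_*)$, and the same holds for the backward adjoint equation. By \eqref{tri} and the implicit function theorem, the map $(v(0),w)\mapsto v\in\cY$ is smooth on a ball about $0$ in $H\times L^2(0,T;H)$. The radius of this ball and the bounds on the first three derivatives do not depend on $T$.

When $\delta=0$, we have $\Phi'(0)=0$, and $\Phi''(0)\ge k/3$ by Lemma \ref{coer}. Hence, for small $\delta$, we have $\|\Phi'(0)\|\le C\delta$ and $\Phi''\ge k/4$ on a fixed ball. So $\Phi$ has a strict local minimizer with $\|w\|_{L^2(H)}+\|v\|_\cY\le C\delta$. By \eqref{adj}, it solves
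\begin{equation}\label{lin}
\left\{\begin{aligned}
v_t+F'(\oy)v-w&=f,\\
-w_t+F'(\oy)^*w+\beta v+B'(v)^*\ou&=g,
\end{aligned}\right.
\end{equation}
with $f=-B(v)$, $g=-B'(v)^*w$ and $w(T)=-\beta(q_0-\oq)$. As $y$ is a strong solution, both $v$ and $w$ lie in $L^2(V)\cap H^1(V')$.

\emph{Step 2: a linear estimate.} We claim that every solution of \eqref{lin} in this class satisfies
\begin{equation}\label{linest}
\|v\|_\cY+\|w\|_\cY\le Cd,\qquad d:=\|v(0)\|+\|w(T)\|+\|f\|_*+\|g\|_*.
\end{equation}
Let $z$ solve $z_t+F'(\oy)z=w$ with $z(0)=0$. Then $\|v-z\|_\cY\le Cd$. Testing the second equation with $z$ gives
\[
\cH_{\oy}(z)\le Cd\,\|z\|_\cY\le Cd\,\|w\|_{L^2(H)}.
\]
By Lemma \ref{coer}, $\|w\|_{L^2(H)}\le Cd$. The two energy estimates now give \eqref{linest}.

\emph{Step 3: decay.} Let $(v,w)$ be the pair of Step 1 and $m(t)=e^{\gamma\min(t,T-t)}$. Then $(mv,mw)$ solves \eqref{lin} with $f=m'v-mB(v)$ and $g=-m'w-mB'(v)^*w$. By \eqref{tri} and \eqref{linest},
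\[
\|mv\|_\cY+\|mw\|_\cY\le C\delta+C(\gamma+\delta)\big(\|mv\|_\cY+\|mw\|_\cY\big).
\]
For small $\gamma$ and $\epsilon$ the last term is absorbed, and \eqref{TP} follows.
\end{proof}

\section{Failure of the turnpike property for flows small in H\"older norm}

We look for a small field $Y$ such that $\cE_Y(v)>0$ for all $v\ne0$, while $\cH_Y$ takes a negative value. The target will be chosen at the end, so as to make $Y$ a critical point.

\subsection{A model problem in a strip}

Let $\Sigma=\R\times(-1,1)$ and $\Sigma_L=(0,L)\times(-1,1)$. For a strip or rectangle $U$, put $X(U)=\nabla^\perp H_0^3(U)$, with functions extended by zero. For $v=\nabla^\perp\psi\in X(\Sigma)$ and $\eta>0$ define
\begin{gather*}
N(v)=\|\Delta v\|^2,\qquad R(v)=\int v_1v_2\,dx=-\int\pa_1\psi\,\pa_2\psi\,dx,\\
G_\eta(v)=\frac14\big\|\curl\big(\eta\,\pa_1v+(v\cdot\nabla)v\big)\big\|_{H^{-1}(\Sigma)}^2.
\end{gather*}
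Here $H^{-m}$ is the dual of $H^m_0$ with its full Sobolev norm. By the Plancherel and Poincar\'e inequalities, $N(v)$ is equivalent to $\|\psi\|_{H^3}^2$.

Let $\Lambda_L$ be the largest constant such that $N\ge\Lambda_LR$ on $X(\Sigma_L)$, and define $\Lambda_\infty$ in the same way on $X(\Sigma)$. These constants are positive. They are finite, because $R>0$ when $\psi$ is a bump function times $\cos j(x_1-x_2)$ with $j$ large. Clearly $\Lambda_L$ is nonincreasing in $L$.

\begin{lem}\label{IMS}
For $L\ge1$ we have $0\le\Lambda_L-\Lambda_\infty\le CL^{-2}$.
\end{lem}

\begin{proof}
This is the usual IMS localization argument of spectral theory. Take a real $g\in C_c^\infty(0,1)$ with $\int g^2=1$. For $v=\nabla^\perp\psi\in X(\Sigma)$ and $a\in\R$, put $v^a=\nabla^\perp[L^{-1/2}g((x_1-a)/L)\psi]$. Since $\int gg'=0$, the Leibniz rule gives
\[
\int_\R R(v^a)\,da=R(v),\qquad\int_\R N(v^a)\,da\le(1+CL^{-2})N(v).
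\]
Integrating $N(v^a)\ge\Lambda_LR(v^a)$ in $a$, we get $\Lambda_L\le(1+CL^{-2})\Lambda_\infty$.
\end{proof}

The next lemma says that a field which nearly saturates $N\ge\Lambda_\infty R$ cannot stand still in a uniform current, whatever its amplitude.

\begin{lem}\label{rigid}
There is $c_0>0$ such that, for all $\eta>0$ and $v\in X(\Sigma)$,
\[
G_\eta(v)+\eta^2\big(N(v)-\Lambda_\infty R(v)\big)\ge c_0\eta^2N(v).
\]
\end{lem}

\begin{proof}
Since $G_\eta(\eta v)=\eta^4G_1(v)$, we may take $\eta=1$. If the claim fails, there are nonzero $v^j=\nabla^\perp\psi_j$ and $\epsilon_j\downarrow0$ with
\[
G_1(v^j)+(N-\Lambda_\infty R)(v^j)\le\epsilon_jN(v^j).
\]
For large $j$ this implies $N(v^j)\le2\Lambda_\infty R(v^j)\le\Lambda_\infty\|v^j\|^2$.

\emph{Step 1: a limit profile.} Let $\mathcal L=\Delta^3+\Lambda_\infty\pa_1\pa_2$. The form $(N-\Lambda_\infty R)(\nabla^\perp\psi)=-\langle\mathcal L\psi,\psi\rangle$ is nonnegative and bounded on $H^3_0(\Sigma)$. Its Cauchy-Schwarz inequality gives $\|\mathcal L\psi_j\|^2_{H^{-3}(\Sigma)}\le C\epsilon_j\|v^j\|^2$.

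Divide $\Sigma$ into disjoint squares $I$ of side $2$, and set
\[
e_j(I)=\|\psi_j\|_{H^3(I)}^2+\frac1{\epsilon_j}\Big(\|\mathcal L\psi_j\|^2_{H^{-3}(I)}+\|\pa_1\Delta\psi_j+v^j\cdot\nabla\Delta\psi_j\|^2_{H^{-1}(I)}\Big).
\]
Since $\sum_I\|f\|^2_{H^{-m}(I)}\le\|f\|^2_{H^{-m}(\Sigma)}$, we have $\sum_Ie_j(I)\le C\sum_I\|v^j\|_{L^2(I)}^2$. So some square satisfies $m_j:=\|v^j\|_{L^2(I)}>0$ and $e_j(I)\le Cm_j^2$. After a translation, $I=(-1,1)^2$.

Along a subsequence, $\psi_j/m_j$ converges to some $\phi$ weakly in $H^3(I)$ and strongly in $C^1(\overline I)$, and $m_j/(1+m_j)\to\sigma\in[0,1]$. Then $\|\nabla\phi\|_{L^2(I)}=1$, we have $\phi=\pa_2\phi=\pa_2^2\phi=0$ on $x_2=\pm1$, and
\begin{equation}\label{prof}
\mathcal L\phi=0,\qquad(1-\sigma)\,\pa_1\Delta\phi+\sigma\,\nabla^\perp\phi\cdot\nabla\Delta\phi=0\qquad\text{in }I.
\end{equation}
By regularity for the Dirichlet problem \cite{ADN}, $\phi$ is smooth up to the open horizontal sides.

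\emph{Step 2: the profile vanishes.} Let $d=x_2+1$, and let $\sum_{i\ge3}a_i(x_1)d^i$ be the Taylor series of $\phi$ at the lower side. Suppose some $a_i$ is not constant. Let $n$ be the least such index, and let $m$ be the least index with $a_m\not\equiv0$, so that $3\le m\le n$. Then
\begin{align*}
\pa_1\Delta\phi&=n(n-1)a_n'\,d^{n-2}+O(d^{n-1}),\\
\nabla^\perp\phi\cdot\nabla\Delta\phi&=m\big[(m-1)(m-2)-n(n-1)\big]a_ma_n'\,d^{m+n-3}+O(d^{m+n-2}).
\end{align*}
If $\sigma<1$, then \eqref{prof} gives $a_n'=0$. If $\sigma=1$, it gives $a_ma_n'=0$, because the bracket is not zero. In that case either $m<n$ and $a_m$ is a nonzero constant, or $m=n$ and $(a_n^2)'=0$. In all cases $a_n$ is constant, contrary to its choice.

Hence $\pa_1\phi$ vanishes to infinite order on the lower side. Its extension by zero across that side solves the constant-coefficient elliptic equation $\mathcal L(\pa_1\phi)=0$, so it is analytic and therefore zero. Thus $\phi=\phi(x_2)$ and $\phi^{(6)}=0$. A polynomial of degree at most five with triple zeros at $\pm1$ vanishes. This contradicts $\|\nabla\phi\|_{L^2(I)}=1$.
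\end{proof}

A time-dependent field can avoid the cost $G_\eta$ by drifting with the current. We need this on a rectangle much shorter than $1/\eta$, since that is what will make the current small after rescaling.

\begin{lem}\label{slide}
Let $n$ be a large integer and $\eta=n^{-5/4}$. There are $L'\le2n$, $\Lambda>0$ and a nonzero divergence-free field $\tilde v\in C_c^\infty((0,\infty)\times\Sigma_{L'})$ such that
\begin{gather}
N(v)+G_\eta(v)-\Lambda R(v)\ge\frac{c_0}4\eta^2N(v),\qquad v\in X(\Sigma_{L'}),\label{st}\\
\int\Big(N(\tilde v)+\|\tilde v_t+\eta\,\pa_1\tilde v\|^2-\Lambda R(\tilde v)\Big)dt\le-\frac{c_0}4\eta^2\int N(\tilde v)\,dt.\label{dy}
\end{gather}
\end{lem}

\begin{proof}
Fix $\lambda$ large and a nonzero $g\in C_c^\infty(0,\lambda)$, both independent of $n$, such that
\[
\|v\|^2\int (g')^2\le\frac{c_0}8N(v)\int g^2,\qquad v\in X(\Sigma).
\]
By Lemma \ref{IMS}, $\Lambda_n-\Lambda_{2n}\le Cn^{-2}$. The interval $[n,2n]$ contains $\lfloor n/\lambda\rfloor$ consecutive intervals of length $\lambda$. One of them, $[L,L']$, satisfies $\Lambda_L-\Lambda_{L'}\le Cn^{-3}$. Put $\Lambda=(1+\frac{c_0}2\eta^2)\Lambda_{L'}$.

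By Lemma \ref{rigid},
\[
N+G_\eta-\Lambda R\ge\Big(1-\eta^2+\frac{c_0}2\eta^2\Big)(N-\Lambda_{L'}R)+\eta^2\Big(\frac{c_0}2N-(\Lambda_{L'}-\Lambda_\infty)R\Big).
\]
The first term on the right is nonnegative on $X(\Sigma_{L'})$. Since $|R|\le CN$ and $\Lambda_{L'}\to\Lambda_\infty$, we obtain \eqref{st}.

Choose $v^0\in\nabla^\perp C_c^\infty(\Sigma_L)$ with $0<N(v^0)\le(\Lambda_L+n^{-3})R(v^0)$, and put
\[
\tilde v(t,x)=g(\eta t)\,v^0(x_1-\eta t,x_2).
\]
Then $\tilde v_t+\eta\,\pa_1\tilde v=\eta g'(\eta t)v^0(x_1-\eta t,x_2)$. So the left side of \eqref{dy}, divided by $\int N(\tilde v)\,dt$, is at most
\[
1+\frac{c_0}8\eta^2-\frac{\Lambda}{\Lambda_L+n^{-3}}=-\frac{3c_0}8\eta^2+O(n^{-3}).
\]
As $n^{-3}=o(\eta^2)$, this proves \eqref{dy}.
\end{proof}

\subsection{A boundary layer}

We now realize the model inside $\Om$. The term $-\Lambda R$ comes from the Stokes pressure of a small flow. Its force is obtained by cutting off a stream function near the wall, as in the Leray-Hopf extension.

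\begin{prop}\label{layer}
Let $4\le p<\infty$ and $\kappa>0$. There exist an open rectangle $U\Subset\Om$, a field $Y\in D(A)$ with $F(Y)\in H^1$ and $\|Y\|_{W^{1,p}}\le\kappa$, constants $c_1,\tau>0$, and a divergence-free field $v^*\in C_c^\infty((0,\tau)\times U)$ such that
\[
\cE_Y(v)\ge c_1\|Av\|^2\quad\text{for all }v\in X(U),\qquad\cH_Y(v^*)<0.
\]
\end{prop}

\begin{proof}
\emph{Step 1: rescaling.} We may assume that the closed ball $\{|x|\le r_0\}$ lies in $\Om$. Fix $W_0\in\cV$ equal to $(1,0)$ on this ball. With the notation of Lemma \ref{slide}, put
\[
\rho=\frac{r_0}{3n},\qquad U=\rho\Sigma_{L'},\qquad W=\frac\eta\rho W_0,\qquad h(x)=\frac{\Lambda}{4\rho^4}x_1x_2.
\]
The ball contains $\rho\big((-1,L'+1)\times(-1,1)\big)$, and $\|W\|_{W^{1,p}}=O(n^{-1/4})$.

Write $v\in X(U)$ as $v(x)=\rho^{-1}v'(x/\rho)$ with $v'\in X(\Sigma_{L'})$. Then
\[
\|v\|=\|v'\|,\qquad\rho^4\|Av\|^2=N(v'),\qquad2\rho^4b(v,v,\nabla h)=-\Lambda R(v').
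\]
The field $B(W_0)$ is smooth inside $\Om$, so
\[
\rho^4|b(v,v,B(W))|=\rho^4|b(v,B(W),v)|\le C\eta^2\rho^2\|v'\|^2.
\]
We also have
\begin{equation}\label{proj}
\tfrac12\rho^4\|B'(W)v+B(v)\|^2\ge G_\eta(v').
\end{equation}
Indeed, the left side equals $\frac12\|P'f\|^2$, where $f=\eta\,\pa_1v'+(v'\cdot\nabla)v'$ and $P'$ is the Leray projector of $\rho^{-1}\Om$. Let $\xi(x_1)$ be the piecewise linear cutoff equal to $1$ on $[0,L']$ and to $0$ outside $[-1,L'+1]$. For $\phi\in H_0^1(\Sigma)$,
\[
|(f,\nabla^\perp\phi)|=|(P'f,\nabla^\perp(\xi\phi))|\le\sqrt2\,\|P'f\|\,\|\phi\|_{H^1},
\]
which proves \eqref{proj}.

Let $v^*(t,x)=\rho^{-1}\tilde v(t/\rho^2,x/\rho)$, and choose $\tau$ beyond its time support. Set
\[
Q(v)=\beta\|v\|^2+\|Av\|^2+2b(v,v,\nabla h+B(W)).
\]
Since $\beta\rho^4+\eta^2\rho^2=o(\eta^2)$, Lemma \ref{slide} allows us to fix $n$ so large that $\|W\|_{W^{1,p}}\le\kappa/2$ and, for some $c_1>0$,
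\begin{gather}
Q(v)+\tfrac12\|B'(W)v+B(v)\|^2\ge2c_1\|Av\|^2,\qquad v\in X(U),\label{st2}\\
\int_0^\tau\big(Q(v^*)+\|v^*_t+B'(W)v^*\|^2\big)dt<0.\label{dy2}
\end{gather}

\emph{Step 2: the layer.} We have $\nabla h=\nabla^\perp h^*$ with $h^*=\Lambda(x_1^2-x_2^2)/(8\rho^4)$. Take $\chi_\delta\in C_c^\infty(\Om;[0,1])$ converging pointwise to $1$ as $\delta\to0$. Put
\[
Y_\delta=A^{-1}\nabla^\perp(\chi_\delta h^*),\qquad SY_\delta=\nabla\pi_\delta,
\]
where $\pi_\delta-h$ has mean zero. Then
\[
-\Delta Y_\delta+\nabla(\pi_\delta-h)=\nabla^\perp\big((\chi_\delta-1)h^*\big),
\]
and the right side tends to $0$ in $W^{-1,p}$. Cattabriga's estimate for the Stokes system \cite[Chapter I, Proposition 2.3]{T} gives
\[
\|Y_\delta\|_{W^{1,p}}+\|\pi_\delta-h\|_{L^p}\le C\|(\chi_\delta-1)h^*\|_{L^p}\to0.
\]

Let $Y=W+Y_\delta$. Then $F(Y)=\nabla^\perp(\chi_\delta h^*)-\Delta W+B(Y)$ is in $H^1$, and $SY=\nabla\pi_\delta$. For $v\in X(U)$ we have $Sv=0$ and, uniformly in $v$ as $\delta\to0$,
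\begin{gather*}
|b(v,v,\nabla(\pi_\delta-h))|=\Big|\int(\pi_\delta-h)\sum_{i,j}\pa_iv_j\,\pa_jv_i\Big|=o(1)\|Av\|^2,\\
|b(v,v,B(Y)-B(W))|+\|B'(Y_\delta)v\|^2=o(1)\|Av\|^2.
\end{gather*}
Insert these bounds in \eqref{E} and use $\|f+g\|^2\ge\frac12\|f\|^2-\|g\|^2$. By \eqref{st2}, we get $\cE_Y(v)\ge(2c_1-o(1))\|Av\|^2$. By \eqref{H}, $\cH_Y(v^*)$ converges to the left side of \eqref{dy2}. It remains to fix $\delta$ small.
\end{proof}

\subsection{A lattice of vortices}

So far $\cE_Y$ is known to be positive only on fields supported in $\overline U$. To penalize the others, fix a radial $\psi_0\in C_c^\infty(\{|x|<1/2\})$ such that $Z_0=\nabla^\perp\psi_0$ satisfies $\|\pa_1Z_0\|=1$. By rotational symmetry, $\|(e\cdot\nabla)Z_0\|=|e|$ for all $e\in\R^2$.

Given a compact set $K\subset\Om\setminus\overline U$, a number $a\ge1$ and a small $\ve>0$, let $x^j$ be the centers of those squares of a grid of mesh $\ve$ that meet $K$. Define
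\[
Z(x)=a\ve\sum_jZ_0\Big(\frac{x-x^j}\ve\Big).
\]
For small $\ve$, the field $Z\in\cV$ is supported in a fixed smooth open set $O\Subset\Om\setminus\overline U$. It is a sum of radial vortices with disjoint supports, so $B(Z)=0$. Moreover,
\[
\|Z\|_{L^\infty}\le Ca\ve,\qquad\|\nabla Z\|_{L^\infty}\le Ca,\qquad\|Z\|_{C^{0,\alpha}}\le Ca\ve^{1-\alpha}.
\]

\begin{lem}\label{pins}
There is $\kappa_0=\kappa_0(\Om)>0$ with the following property. Fix $K$, $a$ and $Y\in D(A)$ with $\|Y\|_{W^{1,4}}\le\kappa_0$. For all sufficiently small $\ve$ we have $\cM(Y+Z)\le1/2$ and, for every $v\in D(A)$:
\begin{enumerate}
\item[(a)] $a\|v\|_{L^2(K)}\le\|B'(Z)v\|+\|\nabla v\|$;
\item[(b)] if $s:=\|F(Y+Z+v)-F(Y+Z)\|\ge1$, then
\[
b\big(v,v,F(Y+Z)-F(Y)\big)\ge-\tfrac13s^2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Constants may depend on $K$, $a$ and $Y$, but not on $\ve$ or $v$. By \eqref{M} and \eqref{energy}, we can choose $\kappa_0(\Om)$ so that, for small $\ve$,
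\[
\cM(Y+Z)\le\tfrac12,\qquad\|\nabla v\|\le C_\Om s,\qquad\|v\curl Y\|\le s/10.
\]

(a) By \eqref{comm}, $B'(Z)v=(v\cdot\nabla)Z+(2P-I)(Z\cdot\nabla)v$. The last term has norm at most $C\ve\|\nabla v\|$. On one of the chosen squares $I$, let $e$ be the mean of $v$. Then $\|(e\cdot\nabla)Z\|_{L^2(I)}=a\|e\|_{L^2(I)}$, so Poincar\'e's inequality gives
\[
a\|v\|_{L^2(I)}\le\|(v\cdot\nabla)Z\|_{L^2(I)}+C\ve\|\nabla v\|_{L^2(I)}.
\]
Taking the $\ell^2$ norm over the squares proves (a).

(b) Let $\omega=\curl v$ and $\zeta=\curl Z$. By \eqref{comm},
\[
F(Y+Z)-F(Y)=-\nabla^\perp(\zeta-Y\wedge Z)+2f,\qquad f=P[(Z\cdot\nabla)Y].
\]
By \eqref{curl}, the quantity to be bounded from below is
\begin{equation}\label{quant}
\int_O(\zeta-Y\wedge Z)\,v\cdot\nabla\omega\,dx+2b(v,v,f).
\end{equation}
We have $\|f\|\le C\ve$ and $\|f\|_{H^1}\le C$. Hence $\|f\|_{L^4}\le C\ve^{1/2}$ and $|b(v,v,f)|\le C\ve^{1/2}s^2$.

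Put $y=Y+Z+v$ and $w=F(y)-F(Y+Z)$. Taking the curl,
\[
-\Delta\omega+y\cdot\nabla\omega=\curl w-\Div\big((\curl Y+\zeta)v\big).
\]
Let $\omega_1\in H_0^1(\Om)$ be the Lax-Milgram solution of this linear equation, with the same drift and right side. Testing with $\omega_1$ gives
\[
\|\nabla\omega_1\|^2=-(w,\nabla^\perp\omega_1)+\int(\curl Y+\zeta)\,v\cdot\nabla\omega_1.
\]
Consequently $\|\nabla\omega_1\|\le Cs$ and
\begin{equation}\label{om1}
\int\zeta\,v\cdot\nabla\omega_1\ge\|\nabla\omega_1\|^2-\frac{11}{10}s\|\nabla\omega_1\|\ge-\frac{121}{400}s^2.
\end{equation}

The remainder $\theta=\omega-\omega_1$ solves $\Delta\theta=y\cdot\nabla\theta$, and $\|\theta\|+\|\nabla y\|\le Cs$ because $s\ge1$. Since $v\cdot\nabla\theta=\Delta\theta-(Y+Z)\cdot\nabla\theta$, Lemma \ref{scalar} yields
\begin{equation}\label{th}
\|\nabla\theta\|_{W^{1,1}(O)}+\|v\cdot\nabla\theta\|_{L^1(O)}\le Cs^{199/100}.
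\end{equation}
In particular, the term of \eqref{quant} containing $Y\wedge Z$ is at most $C\ve s^2$ in absolute value. We claim that, for small $\ve$,
\begin{equation}\label{th2}
\Big|\int\zeta\,v\cdot\nabla\theta\Big|\le\frac{s^2}{100}.
\end{equation}
As $|\zeta|\le C$, this follows from \eqref{th} when $s\ge s_1$, with $s_1$ independent of $\ve$. When $1\le s\le s_1$, the field $v$ is bounded in $H^1$ and $\nabla\theta$ is bounded in $W^{1,1}(O)$. These spaces embed compactly in $L^4$ and $L^{4/3}(O)$, so $v\cdot\nabla\theta$ stays in a fixed compact subset of $L^1(O)$. Since $Z\to0$ uniformly, $\zeta\to0$ weakly-$*$ in $L^\infty$, hence uniformly on that compact set. This proves \eqref{th2}.

Thus \eqref{quant} is at least $-(\frac{121}{400}+\frac1{100}+C\ve^{1/2})s^2$, and (b) follows.
\end{proof}

\begin{prop}\label{base}
Let $\alpha\in(0,1)$ and $0<\kappa\le1/2$. There exist $\oy\in D(A)$, constants $c,\tau>0$ and a divergence-free field $v^*\in C_c^\infty((0,\tau)\times\Om)$ such that
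\begin{gather}
F(\oy)\in\cV,\qquad\|\oy\|_{C^{0,\alpha}}+\cM(\oy)<\kappa,\qquad\cH_{\oy}(v^*)<0,\notag\\
\cE_{\oy}(v)\ge c\,\|F(\oy+v)-F(\oy)\|^2\quad\text{for all }v\in D(A).\label{growth}
\end{gather}
\end{prop}

\begin{proof}
Apply Proposition \ref{layer} with $p\ge\max(4,2/(1-\alpha))$ to obtain $U$, $Y$ and $v^*$, with $\|Y\|_{W^{1,4}}\le\kappa_0$ and $\|Y\|_{C^{0,\alpha}}+\cM(Y)<\kappa$. Let $(K_n)$ be increasing compact sets exhausting $\Om\setminus\overline U$. Let $Z_n$ be given by Lemma \ref{pins} with $K=K_n$ and $a=n$, the mesh being so small that $\|Z_n\|_{C^{0,\alpha}}\le1/n$. Put $Y_n=Y+Z_n$. Then $SY_n=SY$ and, by \eqref{B2},
\begin{equation}\label{BYn}
|b(v,v,B(Y_n)-B(Y))|=|b(v,v,B'(Y)Z_n)|\le Cn^{-1}\|Av\|^2.
\end{equation}
Also $B'(Z_n)v^*=0$, since the supports are disjoint. So \eqref{H} gives $\cH_{Y_n}(v^*)\to\cH_Y(v^*)<0$.

We claim that for all large $n$
\begin{equation}\label{claim}
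\cE_{Y_n}(v)\ge\frac1n\|F(Y_n+v)-F(Y_n)\|^2,\qquad v\in D(A).
\end{equation}
Otherwise, along a subsequence, there are $v_n\neq0$ with $\cE_{Y_n}(v_n)<s_n^2/n$, where $w_n=F(Y_n+v_n)-F(Y_n)$ and $s_n=\|w_n\|$. By \eqref{energy}, $0<\|\nabla v_n\|\le Cs_n$. In Steps 1 and 2, constants do not depend on $n$.

\emph{Step 1: $(s_n)$ is bounded.} The space $\cV$ is dense in $H\cap L^4=\nabla^\perp W_0^{1,4}(\Om)$ for the $L^4$ norm. By \eqref{M}, we can fix $\phi\in\cV$ with $|b(v_n,v_n,F(Y)-\phi)|\le s_n^2/12$ for all $n$. From the definition of $w_n$,
\[
b(v_n,v_n,\phi)=(w_n,\phi)-(\nabla v_n,\nabla\phi)+b(Y_n,\phi,v_n)+b(v_n,\phi,Y_n)=O(s_n).
\]
If $s_n\ge1$, the definition of $\cE$ and Lemma \ref{pins}(b) give
\[
\frac{s_n^2}n>s_n^2-\frac23s_n^2-\frac16s_n^2-Cs_n.
\]
Hence $(s_n)$ is bounded, and we may assume $s_n\to s_\infty\ge0$.

\emph{Step 2: passage to the limit.} Let $z_n=v_n/s_n$, so that $\|\nabla z_n\|\le C$. By \eqref{E},
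\begin{equation}\label{norm}
\beta\|z_n\|^2+\|Az_n\|^2+\|f_n\|^2+r_n<\frac1n,
\end{equation}
where
\begin{align*}
f_n&=B'(Y_n)z_n+s_nB(z_n)=w_n/s_n-Az_n,\\
r_n&=2s_nb(z_n,z_n,Sz_n)+4b(Y_n,z_n,Sz_n)+2b(z_n,z_n,SY+B(Y_n)).
\end{align*}
By \eqref{B0} and \eqref{BYn}, $|r_n|\le C(1+\|Az_n\|^{3/2}+n^{-1}\|Az_n\|^2)$. So $Az_n$ and $f_n$ are bounded in $H$, and therefore so is $B'(Z_n)z_n$. We may assume that $z_n\to z$ weakly in $D(A)$ and strongly in $W^{1,4}$.

Lemma \ref{pins}(a) gives $\|z_n\|_{L^2(K_n)}\le C/n$. Thus $z$ vanishes outside $\overline U$, and so does its stream function. This means that $z\in X(U)$ and $Sz=0$. It follows that $r_n\to2b(z,z,SY+B(Y))$.

The bounded sequence $B'(Z_n)z_n$ tends weakly to $0$, as one sees by testing with $\cV$ and using $\|Z_n\|_{L^\infty}\to0$. Hence $f_n\rightharpoonup B'(Y)z+s_\infty B(z)$. Lower semicontinuity in \eqref{norm}, formula \eqref{E} and Proposition \ref{layer} now give
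\[
0\ge\lim_{\sigma\downarrow s_\infty}\sigma^{-2}\cE_Y(\sigma z)\ge c_1\|Az\|^2.
\]
So $z=0$ and $r_n\to0$. Then \eqref{norm} forces $Az_n\to0$ and $f_n\to0$ in $H$. This contradicts $\|Az_n+f_n\|=1$ and proves \eqref{claim}.

\emph{Step 3: smoothing the force.} Fix $n$ so large that $Y_n$ has all the required properties, except possibly $F(Y_n)\in\cV$. Since $F(Y_n)\in H\cap H^1$, we can choose $\ou\in\cV$ with $e=\|\ou-F(Y_n)\|_{L^4}$ as small as we like. The inverse function theorem gives $\oy\in D(A)$ with $F(\oy)=\ou$ and $\|A(\oy-Y_n)\|\le Ce$.

For $v\in D(A)$, put $s=\|F(Y_n+v)-F(Y_n)\|$ and $s'=\|F(\oy+v)-F(\oy)\|$. By \eqref{energy} and \eqref{M},
\[
|s-s'|\le\|B'(\oy-Y_n)v\|\le Ces,\qquad|b(v,v,\ou-F(Y_n))|\le Ces^2.
\]
So \eqref{claim} implies \eqref{growth} for small $e$. The other two inequalities are open conditions in $D(A)$, so they persist.
\end{proof}

\subsection{The counterexample}

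We measure distances between pairs in the norm $\|y\|+\|u\|$ of $H\times H$.

\begin{thm}\label{main}
Let $\Om\subset\R^2$ be a bounded, simply connected domain of class $C^2$, and let $\mu,k,\kappa>0$ and $\alpha\in(0,1)$. There is a nonempty open subset of $(L^2(\Om))^2$, containing elements of $\cV$, such that for each target $x^d$ in it there are $\tau,\delta>0$ with the following properties.
\begin{enumerate}
\item[(i)] The stationary problem has a unique optimal pair $(\oy,\ou)$. The Hessian $J''(\oy)$ is coercive on $D(A)$, and
\[
\|\oy\|_{C^{0,\alpha}(\overline\Om)}+\cM(\oy)\le\kappa\mu.
\]
\item[(ii)] There are $\tau$-periodic solutions $(y,u)$ of $y_t+F(y)=u$, uniformly as close to $(\oy,\ou)$ as we wish, such that $\frac1\tau\int_0^\tau\ell(y,u)\,dt<J(\oy)$.
\item[(iii)] For any $T>0$, $y_0\in V$ and $q_0\in H$, no local minimizer of $J^T$ satisfies
\[
\|y(t)-\oy\|+\|u(t)-\ou\|\le\delta
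\]
almost everywhere on a time interval of length $\tau$.
\item[(iv)] For any $y_0\in V$ and $q_0\in H$, and all sufficiently large $T$,
\[
\min J^T\le(J(\oy)-\delta)T.
\]
Moreover, every optimal pair is at distance at least $\delta$ from the set of all steady pairs, on a set of times of measure at least $\delta T$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $\mu=1$ and $\kappa\le1/2$. Let $Y$ denote the field given by Proposition \ref{base}, with its $v^*$ and $\tau$. Put
\[
x^d_0=Y+kF'(Y)^*F(Y)\in H.
\]
Then $Y$ satisfies \eqref{crit} for the target $x^d_0$. We show that a small ball around $x_0^d$ has the required properties. This ball meets $\cV$, because $\cV$ is dense in $H$.

(i) Let $\oy=Y+v$ be any minimizer for the target $x^d$, and put $s=\|F(Y+v)-F(Y)\|$. By \eqref{JE}, \eqref{growth} and \eqref{energy},
\[
0\ge J(Y+v)-J(Y)=\frac k2\cE_Y(v)-(x^d-x_0^d,v)\ge\frac{kc}2s^2-C\|x^d-x_0^d\|\,s.
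\]
So $s\le C\|x^d-x_0^d\|$. By \eqref{B0} and \eqref{energy}, $\|Av\|\le Cs+Cs^{3/2}\|Av\|^{1/2}$. Hence all minimizers tend to $Y$ in $D(A)$ as $x^d\to x^d_0$.

The Hessian $J''$ is continuous and does not depend on the target. Letting $v\to0$ along rays in \eqref{growth}, we find $J''(Y)v^2\ge kc\|F'(Y)v\|^2$, which is coercive on $D(A)$. So $J$ is strongly convex on a fixed ball of $D(A)$ around $Y$. This proves (i) for $x^d$ close to $x_0^d$. By continuity, we also have $\cH_{\oy}(v^*)<0$.

(ii) Extend $v^*$ periodically in time, and put $y=\oy+\sigma v^*$ and $u=y_t+F(y)$. By \eqref{cost},
\[
\int_0^\tau\big(\ell(y,u)-J(\oy)\big)dt=\frac k2\sigma^2\cH_{\oy}(v^*)+O(|\sigma|^3),
\]
which is negative for small $\sigma\ne0$.

(iii) Suppose that a solution $(y,u)$ of \eqref{NS} satisfies the inequality on an interval $I$ of length $\tau$. The energy estimate for $y-\oy$ gives $\int_I\|\nabla(y-\oy)\|^2dt\le C\delta^2$. Translate $v^*$ to $I$ and extend it by zero. The state $y+\sigma v^*$ has the same initial and final values as $y$, and its control is
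\[
u_\sigma=u+\sigma\big(v^*_t+F'(y)v^*\big)+\sigma^2B(v^*).
\]
Therefore
\begin{align*}
\frac{d^2}{d\sigma^2}J^T(u_\sigma)\Big|_{\sigma=0}
&=k\int_I\Big(\beta\|v^*\|^2+\|v_t^*+F'(y)v^*\|^2+2b(v^*,v^*,u)\Big)dt\\
&=k\,\cH_{\oy}(v^*)+O(\delta),
\end{align*}
uniformly in $T$, $y_0$ and $q_0$. For small $\delta$ this is negative, so $u$ is not a local minimizer.

(iv) Fix a periodic pair from (ii), and write its mean cost as $J(\oy)-3d$ with $d>0$. Follow $\oy+(1-t)e^{-tA}(y_0-\oy)$ on $[0,1]$ and the periodic state afterwards. This shows that $\min J^T\le(J(\oy)-3d)T+C$.

For an optimal pair, let $E=\int_0^T\ell(y,u)\,dt$. The energy inequality gives $\|y(T)\|^2\le\|y_0\|^2+CE$, so $E-C\sqrt{1+E}\le\min J^T$. Thus $E\le(J(\oy)-2d)T$ for large $T$.

The function $\sqrt\ell$ is Lipschitz on $H\times H$, and $\ell\ge J(\oy)$ on all steady pairs. For small $\delta$, we therefore have $\ell\ge J(\oy)-d$ within distance $\delta$ of the steady pairs. Since $\ell\ge0$, the fraction of time spent there is at most
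\[
\frac{J(\oy)-2d}{J(\oy)-d}<1.
\]
Decreasing $\delta$, independently of $y_0$ and $q_0$, completes the proof.
\end{proof}

\begin{rem}
If $\kappa<1$, then $\cM(\oy)<\mu$, and the energy estimate shows that every solution with the constant force $\ou$ converges exponentially to $\oy$. So the failure is due neither to hydrodynamic instability nor to nonuniqueness. By (iii), no family of local minimizers with $T\to\infty$ satisfies an estimate of the form \eqref{TP}, for any constants and any data. By Theorem \ref{pos}, no such example exists for $\alpha=1$ and small $\kappa$.
\end{rem}

\begin{rem}
Theorem 4.1 of \cite{Z} produces a solution of the optimality system without asserting that it minimizes $J^T$, whereas our two theorems concern local minimizers. The distinction matters here. For $y_0=\oy$ and $q_0=\oq$, the constant pair $(\oy,\oq)$ always solves the optimality system, but in our example it is not a local minimizer once $T\ge\tau$.
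\end{rem}

\begin{rem}
The construction gives no explicit bound on $x^d$, $\ou$ or $\delta$. Because of the vortex lattice, it also does not make $\oy$ small in $V$. We do not know whether smallness of $\|\oy\|_V/\mu$ alone implies the turnpike property at a global stationary minimizer.
\end{rem}

\end{document}
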